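# Lazy Empirical Gittins and the Heavy-Traffic Drift Threshold for Job Sizes with Tail Exponent Above 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramakrishna, Harlev, and Scully showed that the Gittins policy built from job size samples is near-optimal in the stationary M/G/1. They asked how quickly the size distribution may drift before near-optimality is lost. We determine the threshold in heavy traffic.

Suppose arrivals are Poisson and sizes are independent, with constant mean, tails $O(y^{-\alpha})$ for some $\alpha>2$, and polynomially small mass near zero. Suppose the tail function changes by a factor of at most $e^{\delta}$ from one job to the next. The benchmark is the best nonclairvoyant policy that knows every job's distribution. As the load $\rho$ tends to 1, the threshold is
$$\delta^*=(1-\rho)^{\alpha/(\alpha-1)}.$$
If $\delta\ll\delta^*$, a suitably tuned variant of empirical Gittins has cost ratio tending to 1. If $\delta\gg\delta^*$, the worst-case ratio of every nonclairvoyant policy tends to infinity. Policies that update one rank function shared by all jobs, with first-come first-served ties, fail already when $\delta\gg(1-\rho)^2$, even if they know the distributions.

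The upper bound comes from a finite-time guarantee that allows arbitrary arrival times, including overload. Its additive error is governed by the total drift over the current busy period.

## 1 Introduction

When job sizes are unknown but their distribution is known, the Gittins policy minimizes mean response time in the M/G/1 [6, 13]. Ramakrishna, Harlev, and Scully [10] proved that samples can stand in for the distribution. Their analysis is stationary, but their motivation is not: samples are scarce because workloads change. They identify two barriers to a nonstationary theory, namely that estimation is nonparametric and that the optimal baseline is unknown. They close by asking how much drift an updating empirical Gittins policy can tolerate [10, Sections 1.2 and 8.5].

This paper answers that question in heavy traffic, for tail exponents above 2. We first describe:

- (Section 1.1) The problem and the main theorem.
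- (Section 1.2) What earlier work provides.
- (Section 1.3) Why the stationary theory cannot be applied locally.
- (Section 1.4) The ideas behind the proof.

### 1.1 Scheduling under drift as a minimax problem

Fix $\alpha>2$ and $M\ge2$. Jobs arrive at an initially empty preemptive server as a Poisson process of rate $\rho=1-\Delta$. Their sizes $S_j\sim F_j$ are independent. Write $\bar F=1-F$.

We call the sequence $(F_j)$ a *$\delta$-environment* if every $F_j$ has mean 1 and, for all $y>0$,
$$\bar F_j(y)\le My^{-\alpha},\qquad F_j(y)\le My^{1/M},\qquad e^{-\delta}\bar F_j(y)\le\bar F_{j+1}(y)\le e^{\delta}\bar F_j(y).$$
The last condition is the multiplicative closeness of [10]. It holds, for example, for a mixture of job types whose weights change by a factor of at most $e^\delta$ per arrival.

Let $N^\pi(t)$ be the number of jobs present under policy $\pi$. Define
$$\operatorname{cost}(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E N^\pi(t)\,dt,$$
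which corresponds to mean response time through Little's law. Let OPT be the infimum of this cost over nonclairvoyant policies that know the environment. Set
$$\operatorname{ratio}(\pi,\delta)=\sup_{\delta\text{-environments}}\frac{\operatorname{cost}(\pi)}{\mathrm{OPT}},\qquad \delta^*=\Delta^{\alpha/(\alpha-1)}.$$

A policy has *no overtaking* if no job ever has more attained service than an earlier arrival that is still present.

**Theorem 1.1.** *There are constants $c,C>0$, depending only on $\alpha$ and $M$, such that the following hold for fixed $\beta>0$ as $\rho\to1$.*

*(a) If $\beta\le c$, the lazy empirical Gittins policy (LEG), with parameters chosen from $\rho,\alpha,\beta$, satisfies*
$$\limsup\ \operatorname{ratio}(\mathrm{LEG},\beta\delta^*)\le1+C\beta^{1/4}\log^{1/2}(1/\beta).$$

*(b) If $\beta\ge C$, then, with the infimum over all randomized nonclairvoyant policies,*
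$$\liminf\ \inf_\pi\operatorname{ratio}(\pi,\beta\delta^*)\ge c\log\beta.$$

*(c) If $\beta\ge C$ and $\rho$ is close enough to 1, there is a $\beta\Delta^2$-environment in which every policy with no overtaking, even a clairvoyant one, costs at least $(c\log\beta)\,\mathrm{OPT}$.*

Since the ratio is monotone in $\delta$, the minimax ratio tends to 1 when $\delta/\delta^*\to0$ and to infinity when $\delta/\delta^*\to\infty$. There is no logarithmic gap between the two cases.

The threshold has a simple meaning. Under a Pareto tail, $\delta^*$ is the order of the fraction of largest jobs that together carry load $1-\rho$. The scheduler must see many of these jobs before their distribution changes.

### 1.2 What earlier work provides

The closest work is [10]. Gast, Gaujal, and Obrecht [5] prove asymptotic optimality of a shifted empirical Gittins policy, again for a fixed distribution. Moseley et al. [9] make Gittins robust to misspecified tails when all jobs are present from the start. Yang, Srikant, and Ying [15] allow nonstationary service rates, but they estimate rates and prove stability bounds.

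Randomized multilevel feedback needs no distributional information. It is within a logarithmic factor of the clairvoyant optimum [1, 2]. We know of no earlier guarantee with ratio near 1 for drifting general size distributions.

### 1.3 Obstacles to scheduling under drift

The busy period in progress typically contains about $\Delta^{-2}$ jobs, and $\delta^*\gg\Delta^2$. Near the threshold, the distribution therefore changes completely many times within one busy period. This has three consequences.

First, the queue has no time to reach the steady state of the current distribution, so stationary formulas do not apply.

Second, the jobs in the queue come from different distributions. Consider a policy that applies one function of attained service to rank all jobs, with first-come first-served (FCFS) ties. However often that function is updated, the policy has no overtaking, so Theorem 1.1(c) applies. This covers true Gittins for the current distribution. It also covers the busy-period updating scheme suggested in [10], provided ties at infinite rank are broken FCFS as well.

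Third, the data are censored. A good scheduler postpones the largest jobs, whose sizes are the ones it most needs to learn.

### 1.4 Contributions and key idea: reading the sample lazily

LEG cuts the arrivals into blocks and designates a small sample in each. Every job keeps, for life, a rank function computed from the preceding block's sample.

That sample may itself be unfinished. Our key idea is to give the sample a rank of its own. Once the sample's rank reaches $r$, all decisions at ranks up to $r$ are determined, whatever its unfinished sizes turn out to be. LEG thus reads only as much of the sample as the next decision requires.

Theorem 4.1 bounds LEG's expected queue length at every time, for arbitrary arrival times. It needs no description of the optimal policy. With tuned blocks, and up to logarithmic and start-up terms, it says
$$\mathbb E N\le(1+O(\varepsilon))\,\mathbb E N^\pi+\tilde O(\varepsilon^{-3})\cdot\mathbb E[\text{total drift over the current busy period}].$$
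Because of its additive terms, the bound is informative only when queues are long.

Several ingredients are borrowed:

- Counting jobs by integrating work is the WINE method [13].
- Monotone Gittins ranks come from [14].
- The harmonic bound in Lemma 3.1 is a version of [10, Theorem 5.3], with a short proof.
- Restarting in blocks is standard in nonstationary bandits [3].
- Running a sample of jobs early appears in batch scheduling [4, 12].

## 2 Preliminaries

In Sections 2–4, arrival times are arbitrary and fixed, with finitely many in each bounded interval. Jobs are numbered in arrival order. The laws $F_j$ are arbitrary laws on $(0,\infty)$. The letter $C$ denotes absolute constants, and $\varepsilon>0$ is at most a small absolute constant.

A job's *age* $w_j$ is its attained service. A *nonclairvoyant* policy learns a size only by completing the job. Competing policies may know all arrival times and all the $F_j$.

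We may assume that policies never idle while work is present. Indeed, one can simulate any policy and give other jobs the time that it wastes or assigns to already completed jobs. All policies then have the same busy periods.

**Observation 2.1.** Fix a nonclairvoyant policy, a time $t$, and a job $j$ that has arrived by $t$. Condition on the other sizes and on the policy's randomness. Let $a$ be the age that $j$ would have at time $t$ if it never completed. Then $j$ is present exactly when $S_j>a$, and in that case $w_j=a$.

### 2.1 Blocks and empirical tails

Let $1/\varepsilon$ be an integer dividing $B$, and put $n=\varepsilon B$. Cut the jobs into *blocks* of $B$ consecutive arrivals. Every $(1/\varepsilon)$-th job of a block belongs to that block's *sample*. The other jobs are *ordinary*.

Our only assumption on the laws in Sections 2–4 is
$$\bar F_i(y)\le e^{\varepsilon}\bar F_j(y)+1/B\quad\text{for all $y$ and all $i,j$ in the same or adjacent blocks.}\tag{2.1}$$

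Generate the sizes from i.i.d. uniforms $U_j$, so that $S_j>y$ exactly when $U_j<\bar F_j(y)$. For a set $I$ of jobs, define
$$G_I(y)=\#\{j\in I:S_j>y\},$$
$$\eta(I)=\frac1\varepsilon+\sup_{0\le z\le1}\Big(\big|\#\{j\in I:U_j<z\}-|I|z\big|-\varepsilon|I|z\Big).$$

**Lemma 2.2.** *We have $\mathbb P[\varepsilon\eta(I)>s]\le Ce^{-s}$. Suppose (2.1) holds, $I$ lies within one block, and $F$ is the law of a job in that block or an adjacent one. Then for all $y$,*
$$\big|G_I(y)-|I|\bar F(y)\big|\le3\varepsilon|I|\bar F(y)+\eta(I).\tag{2.2}$$

The proof is in Appendix A. The tail bound does not depend on $|I|$, which is what keeps logarithms out of the threshold.

### 2.2 The lazy empirical Gittins policy

Let $r_k=(1+\varepsilon)^k$ for $k\in\mathbb Z$. For a sample $I$, abbreviate $G=G_I$.

**Definition 2.3 (Job ranks).** The sample's $k$-th *cutoff* $x_k$ is the smallest minimizer of
$$f_k(x)=G(x)+\frac1{r_k}\int_0^xG(y)\,dy,\qquad x\ge0.$$
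These cutoffs are used by the jobs of the *next* block. Such a job has rank $r_k$ at ages in $[x_{k-1},x_k)$, and rank $\infty$ once it reaches the largest size in the sample. Jobs in the first block have all cutoffs equal to 0, and rank $\infty$.

The cutoffs are nondecreasing in $k$, because $f_k-f_{k+1}$ is nondecreasing in $x$. We have $x_k=0$ when $r_k$ is at most the smallest sample size. We have $x_k$ equal to the largest sample size when $r_k$ exceeds that size. The job rank is the running maximum of the empirical Gittins rank, rounded up to the grid.

**Definition 2.4 (Sample ranks).** A sample is *active* from the arrival of its block's last job until all its own jobs complete. Its *frontier* $y$ is the least age of its unfinished jobs, and its rank is
$$R(y)=\max_{a\le y,\ G(a)>0}\ \frac1{G(a)}\int_a^yG(z)\,dz.$$
To *probe* the sample is to serve, at equal rates, its unfinished jobs of least age.

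**Definition 2.5 (LEG).** Serve the job, or probe the active sample, of least rank. Jobs win ties against samples, and ties between jobs are FCFS. Tied samples share the server so that their ranks stay equal.

Sample jobs therefore receive service in two ways: under their own job ranks, and through probing. No rank ever decreases.

**Lemma 2.6.** *LEG is nonclairvoyant.*

*Proof.* At frontier $y$, the scheduler knows $G$ on $[0,y]$, and hence knows $R(y)$. Suppose $r_k\le R(y)$, and let $a$ attain the maximum defining $R(y)$. For every $x\ge y$,
$$f_k(x)-f_k(a)\ge-G(a)+\frac1{r_k}\int_a^yG\ge0.$$
So $x_k$ is the smallest minimizer on $[0,y]$, which the scheduler can compute. Any job whose rank is still unknown has rank above $R(y)$, and would not be selected. ∎

## 3 Single-job WINE for a drifting sample

For a job $j$, let $u_j(y)$ be the reciprocal of its rank at age $y$. Whenever $\bar F_j(a)>0$, define
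$$\varphi_j(a)=\frac1{\bar F_j(a)}\int_a^\infty u_j(y)\bar F_j(y)\,dy.$$
This is the job's expected remaining work, weighted by reciprocal rank. We show that it is never much above 1, and is close to 1 at cutoffs, except at ages that few jobs reach. Write $H_m$ for the $m$-th harmonic number.

**Lemma 3.1.** *Let $G$ be a sample's tail count, and let $u$ be the reciprocal rank function it defines.*

*(a) For every $a$, we have $\int_a^\infty uG\le G(a)$ and $\int_a^\infty u\le H_{G(a)}$.*

*(b) If $a$ is a cutoff, then $\int_a^\infty uG\ge G(a)/(1+\varepsilon)$.*

*(c) If $y$ is at most the largest sample size and $R(y)\le r$, then $y\le rH_n$.*

*Proof.* For $a\in[x_{k-1},x_k]$, optimality of $x_k$ and of $x_{k-1}$ gives, respectively,
$$\frac1{r_k}\int_a^{x_k}G\le G(a)-G(x_k),\qquad G(x_{k-1})-G(x_k)\le\frac{1+\varepsilon}{r_k}\int_{x_{k-1}}^{x_k}G.$$
Summing over $k$ proves (b) and the first half of (a).

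Now let $v\ge0$ be any function that vanishes where $G$ does and satisfies $\int_a^\infty vG\le G(a)$ for all $a$. Fix $a$, and let $A_l$ be the integral of $vG$ over $\{z\ge a:G(z)\le l\}$. Then $A_l\le l$, so summation by parts gives
$$\int_a^\infty v=\sum_{l=1}^{G(a)}\frac{A_l-A_{l-1}}l\le H_{G(a)}.$$
Taking $v=u$ finishes (a). Taking $v=\mathbf 1_{[0,y)}/r$ and $a=0$ proves (c). ∎

For a block $b\ge2$, let $\eta$ be the value of $\eta(\cdot)$ on the sample of block $b-1$. Put $\zeta=\eta\log(\eta/\varepsilon)$, and define the nonincreasing function
$$e_b(z)=\begin{cases}\log\zeta,&z\le\zeta,\\ \zeta/z,&\zeta<z\le\zeta/\varepsilon,\\0,&z>\zeta/\varepsilon.\end{cases}$$

**Lemma 3.2.** *Assume (2.1). Let $j$ lie in block $b\ge2$, and let $a<S_j$. Then*
$$\varphi_j(a)\le1+C\varepsilon+Ce_b(nU_j).$$
*If $a$ is one of the job's cutoffs, then also $\varphi_j(a)\ge1-C\varepsilon-Ce_b(nU_j)$.*

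*Proof.* Put $z=n\bar F_j(a)$. By (2.2) and Lemma 3.1,
$$z\varphi_j(a)\le\frac{G(a)+\eta H_{G(a)}}{1-3\varepsilon},$$
and at a cutoff,
$$z\varphi_j(a)\ge\frac{G(a)/(1+\varepsilon)-\eta H_{G(a)}}{1+3\varepsilon}.$$

The inequalities $H_m\le1+\log m$ and $\log s\le s-1$ give $\eta H_m\le\varepsilon m+\zeta$. Also $|G(a)-z|\le3\varepsilon z+\eta$. So both claims hold with error $C\varepsilon+C\zeta/z$.

When $z>\zeta$, this error is at most $C\varepsilon+Ce_b(z)$. When $z\le\zeta$, use instead $0\le\varphi_j(a)\le H_{G(a)}\le C\log\zeta$. Finally, $a<S_j$ means $nU_j<z$, so $e_b(z)\le e_b(nU_j)$. ∎

We collect the errors of block $b$ in
$$D_b=\sum_{j\in\text{block }b}e_b(nU_j)+\eta(\text{its sample})+\eta(\text{its ordinary jobs}).$$
To define $D_1$, add a fictitious block 0 of uniforms.

**Lemma 3.3.** *Fix $b$, and let $g\in\{0,\dots,b\}$ be a random integer, depending in any way on the uniforms. Then*
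$$\mathbb E\sum_{i=0}^{g-1}D_{b-i}\le C\varepsilon^{-2}\log^2(1/\varepsilon)\,(1+\mathbb Eg).$$

*Proof.* Given the preceding block, the sum in $D_b$ has mean at most
$$\frac Bn\int_0^\infty e_b=\varepsilon^{-1}\zeta\log(\zeta/\varepsilon).$$
Its conditional variance is at most $\log\zeta$ times this quantity. By the tail bound in Lemma 2.2,
$$(\mathbb ED_b^2)^{1/2}\le D:=C\varepsilon^{-2}\log^2(1/\varepsilon).$$

The $D_b$ of even index are i.i.d., as are those of odd index. Kingman's inequality [7] says that a random walk with i.i.d. steps of mean $-d<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2d)$. Apply it to the steps $D_{b-i}-2D$ of each parity. This bounds the expectation by $2D\,\mathbb Eg+D$. ∎

## 4 Lazy empirical Gittins under arbitrary arrivals

Fix a time $t$. Let $\mathcal J$ be the set of jobs that have arrived so far in the current busy period, and let $J=|\mathcal J|$.

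Consider the jobs that have arrived by $t$ in the blocks meeting $\mathcal J$ and in the block before them. Let $s_{\min}$ and $s_{\max}$ be their extreme sizes, and set
$$\Lambda=\log\big(B(J+2)\,s_{\max}/s_{\min}\big).$$
If the system is empty, take $s_{\max}/s_{\min}=1$. None of these quantities depends on the policy. Write $N$ for the number of jobs present under LEG.

**Theorem 4.1.** *Assume (2.1). For all arrival times, every $t$, and every nonclairvoyant policy $\pi$,*
$$\mathbb EN(t)\le(1+C\varepsilon)\,\mathbb EN^\pi(t)+\frac{C\log^2(1/\varepsilon)}{\varepsilon^2}\,\frac{\mathbb EJ}B+\frac{C\,\mathbb E\Lambda^3}{\varepsilon^2}+CB\,\mathbb P[\mathcal J\text{ meets block }1].$$

The proof has three steps.

1. LEG minimizes remaining work weighted by reciprocal rank, up to the cost of probing (Section 4.1).
2. The cost of probing is an $O(\varepsilon)$ fraction of LEG's own queue, plus small errors (Section 4.2).
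3. Section 3 converts weighted work into numbers of jobs (Section 4.3).

### 4.1 A sample-path comparison

Assume $\mathcal J$ is nonempty. At time $t$, define
$$\Phi=\sum_{j\text{ present}}\int_{w_j}^{S_j}u_j(y)\,dy$$
under LEG, and define $\Phi^\pi$ under $\pi$ using the same functions $u_j$.

Let $k_-$ and $k_+$ be the least indices with $r_{k_-}>s_{\min}$ and $r_{k_+}>s_{\max}$. Put $K=k_+-k_-+2\le C\Lambda/\varepsilon$. Define weights $\omega_k=1/r_k-1/r_{k+1}$ for $k_-\le k<k_+$, and $\omega_{k_+}=1/r_{k_+}$.

Write $x_{j,k}$ for the cutoffs used by job $j$. For $j\in\mathcal J$ we have $u_j(y)=\sum_k\omega_k\mathbf 1(y<x_{j,k})$. Hence
$$\Phi=\sum_{k=k_-}^{k_+}\omega_kV_k,\qquad V_k=\sum_{j\in\mathcal J}(S_j\wedge x_{j,k}-w_j)^+,$$
and likewise under $\pi$.

Call LEG *$k$-busy* if some job has rank at most $r_k$ or some active sample has rank below $r_k$. While $k$-busy, it selects only such jobs and samples. Let $t_k$ be the start of the $k$-busy period containing $t$, and let $\mathcal J_k$ be the set of arrivals in $[t_k,t]$. If LEG is not $k$-busy at $t$, put $t_k=t$ and $\mathcal J_k=\emptyset$.

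Let $X_k$ be the time in $[t_k,t]$ spent probing jobs $j$ at ages at least $x_{j,k}$. The *probing cost* is $X=\sum_k\omega_kX_k$.

**Lemma 4.2.** *On every sample path, $\Phi\le\Phi^\pi+X$.*

*Proof.* If LEG is not $k$-busy, then $V_k=0$. Otherwise $V_k$ was zero just before $t_k$, and all service since then has reduced it, apart from the time $X_k$. Thus
$$V_k=\sum_{j\in\mathcal J_k}(S_j\wedge x_{j,k})-(t-t_k)+X_k\le V_k^\pi+X_k.$$
The inequality holds because $\pi$ has given $\mathcal J_k$ at most $t-t_k$ service. Now sum with weights $\omega_k$. ∎

### 4.2 The cost of probing

LEG's state is a staircase with few steps inside blocks.

**Lemma 4.3.** *After removing at most $K$ exceptional jobs, $\mathcal J$ splits into intervals, called pieces. Each piece lies within a block, and all but $CK$ pieces are whole blocks. Each piece $I$ has an age $h_I$, which is either a cutoff used by its block or $\infty$, with these properties.*

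*(a) Ordinary jobs in $I$ have $w_j=S_j\wedge h_I$. Sample jobs in $I$ have $w_j\ge S_j\wedge h_I$.*

*(b) For each sample there are $r>0$ and $y$, with $y$ at most its largest size and $R(y)\le r$, such that the following holds. A job of that sample contributes at most $(S_j\wedge y-h_I)^+/r$ to $X$ if it lies in piece $I$, and at most $y/r$ if it is exceptional.*

*Proof.* In this proof, treat rank $\infty$ as index $k_++1$, with cutoff $\infty$ and $\mathcal J_{k_++1}=\mathcal J$. Also put $\mathcal J_{k_--1}=\emptyset$ and $t_{k_--1}=t$. The $K$ intervals $I_k=\mathcal J_k\setminus\mathcal J_{k-1}$ partition $\mathcal J$.

By time $t_{k-1}$, every $j\in I_k$ has completed or reached age $x_{j,k-1}$. Let $j_k$ be the earliest job of $I_k$ that is then unfinished with age below $x_{j,k}$, and declare it exceptional. For the other jobs of $I_k$, put
$$h_j=x_{j,k}\ \text{ if }j<j_k,\qquad h_j=x_{j,k-1}\ \text{ if }j>j_k.$$
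If there is no such $j_k$, use $h_j=x_{j,k}$ throughout. Cutting at block boundaries, at the ends of each $I_k$, and at each $j_k$ gives the pieces.

*Part (a).* Every nonexceptional $j\in I_k$ has received $S_j\wedge h_j$ service by time $t_{k-1}$. We claim that an ordinary job receives no more. It has never been served at an index above $k$. It is not served after $t_{k-1}$. If $j>j_k$, then before $t_{k-1}$ the job $j_k$ prevented it from being served at index $k$.

*Part (b).* Take the least $k_0\in[k_-,k_+]$ such that the sample is probed for positive time during $[t_{k_0},t]$. If there is none, the sample contributes nothing, and we take $y=0$ and $r=1$.

Otherwise, the sample's rank was below $r:=r_{k_0}$ from its activation until that probing. So LEG was $k_0$-busy throughout that stretch, and activation occurred no earlier than $t_{k_0}$. All probing of this sample therefore took place in $[t_{k_0},t]$, at ranks below $r$. Let $y$ be the supremum of the ages probed. Then $R(y)\le r$ by continuity.

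The sample contributes to $X_k$ only for $k\ge k_0$, and these indices have total weight $1/r$. Only probing at ages at least $x_{j,k_0}$ is counted. Consider a nonexceptional job $j\in I_k$ of the sample.

- If $k\le k_0$, then $h_j\le x_{j,k_0}$.
- If $k>k_0$, then $j$ had received $S_j\wedge h_j$ service by time $t_{k-1}\le t_{k_0}$.

In both cases, the counted probing lies between ages $h_j$ and $S_j\wedge y$. For an exceptional job, it lies between 0 and $y$. ∎

For an interval $I$, let $I^s$ and $I^o$ be its sample jobs and ordinary jobs. Let $\eta^*$ be the largest value of $\eta(I^s)$ or $\eta(I^o)$ over all intervals within a block meeting $\mathcal J$. Let $N^s$ be the number of sample or exceptional jobs present under LEG.

**Lemma 4.4.** *With the sum taken over the blocks meeting $\mathcal J$,*
$$N^s+X\le C\varepsilon N+C\sum_bD_b+CK\eta^*H_n.$$

*Proof.* By Lemma 3.1(c), each exceptional job contributes at most $1+H_n$. By Lemma 4.3, a piece $I$ with age $h=h_I$ contributes at most
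$$Q_I=G_{I^s}(h)+\frac1r\int_{h\wedge y}^yG_{I^s}.$$
The piece has exactly $G_{I^o}(h)$ ordinary jobs present.

Let $G$ be the tail count of the whole sample of its block. Since $R(y)\le r$, we have $\frac1r\int_{h\wedge y}^yG\le G(h)$.

If $I$ is a whole block, then $Q_I\le2G(h)$. Applying (2.2) to $I^s$ and to $I^o$ gives
$$Q_I\le C\varepsilon G_{I^o}(h)+CD_b.$$

For any other piece, applying (2.2) to $I^s$ and to the whole sample gives $G_{I^s}\le4(|I^s|/n)G+5\eta^*$ at all ages. Using Lemma 3.1(c) again,
$$Q_I\le8\frac{|I^s|}nG(h)+5\eta^*(1+H_n).$$
Since $|I^s|\le2\varepsilon|I^o|+1$, inequality (2.2) bounds the first term by $C\varepsilon G_{I^o}(h)+C\eta^*$.

There are at most $CK$ pieces of this second kind. Summing over pieces and using $\sum_IG_{I^o}(h_I)\le N$ completes the proof. ∎

### 4.3 Proof of Theorem 4.1

The function $u_j$ depends only on sizes in an earlier block. By Observation 2.1,
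$$\mathbb E\Phi=\mathbb E\sum_{j\text{ present}}\varphi_j(w_j),$$
and likewise under $\pi$.

Let $N_1$ be the number of first-block jobs present under LEG. By Lemma 4.3(a), every ordinary nonexceptional job present under LEG sits at a cutoff. Lemma 3.2 therefore gives
$$\mathbb E\Phi\ge(1-C\varepsilon)\,\mathbb EN-\mathbb E\Big[N^s+N_1+C\sum_bD_b\Big],$$
$$\mathbb E\Phi^\pi\le(1+C\varepsilon)\,\mathbb EN^\pi+C\,\mathbb E\sum_bD_b.$$
Combine these with Lemmas 4.2 and 4.4 and rearrange:
$$\mathbb EN\le(1+C\varepsilon)\,\mathbb EN^\pi+C\,\mathbb E\Big[\sum_bD_b+K\eta^*H_n+N_1\Big].$$

We bound the three error terms in turn.

At most $2+J/B$ blocks meet $\mathcal J$, and the last of them is determined by $t$. So Lemma 3.3 bounds the first term. Its constant part is absorbed by $C\varepsilon^{-2}\mathbb E\Lambda^3$, because $B\ge1/\varepsilon$.

For the second term, number the blocks backward by $i=1,2,\dots$. Each contains at most $2B^2$ sets of the form $I^s$ or $I^o$. By Lemma 2.2 and a union bound, there is a variable $\Xi\ge0$ with $\mathbb P[\Xi>s]\le Ce^{-s}$ such that every such set in block $i$ has $\varepsilon\eta\le2\log(iB)+\Xi$. Hence
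$$K\eta^*H_n\le C\varepsilon^{-2}\Lambda^2(\Lambda+\Xi)\le C\varepsilon^{-2}(\Lambda^3+\Xi^3).$$

Finally, $N_1\le B\,\mathbf 1(\mathcal J\text{ meets block }1)$. ∎

## 5 Asymptotic analysis below the threshold

We return to the model of Section 1.1, with $\rho$ near 1. Constants may now depend on $\alpha$ and $M$. Theorem 4.1 applies after conditioning on the arrival times.

For $t\ge\Delta^{-2}$, call a job *recent* if it arrived in $(t-\Delta^{-2},t]$. For $x>0$, define
$$Y_x=\sum_{j\text{ recent}}\big(S_j-\max(w_j,x)\big)^+.$$
The following estimates are proved in Appendix A.

**Lemma 5.1.** *In every environment, uniformly in $t$:*

*(a) $\mathbb EJ\le C\Delta^{-2}$ and $\mathbb E\Lambda^3\le C\log^3(B/\Delta)$.*

*(b) Truncate each job at a deterministic age. Suppose this removes at least $dm-b$ from the total mean size of any $m$ consecutive jobs, where $d,b\ge0$. Then the resulting queue has expected workload at most $C/(d+\Delta)+b$.*

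*(c) For every schedule, every $x>0$ and every $t\ge\Delta^{-2}$, we have $x\,\mathbb EN(t)+\mathbb EY_x\ge c/\Delta$.*

*Proof of Theorem 1.1(a).* The tail bound gives $\mathbb EY_x\le C\Delta^{-2}x^{1-\alpha}$. In Lemma 5.1(c), take $x$ to be a large multiple of $\Delta^{-1/(\alpha-1)}$. For every $\pi$ and $t\ge\Delta^{-2}$, we obtain
$$\mathbb EN^\pi(t)\ge c\,\Delta^{-(\alpha-2)/(\alpha-1)}=c\,\delta^*\Delta^{-2}.\tag{5.1}$$

Let $B$ be the largest multiple of $1/\varepsilon$ not exceeding $\varepsilon/(2\beta\delta^*)$. Then (2.1) holds in every $\beta\delta^*$-environment.

We compare each error term of Theorem 4.1 with (5.1), using Lemma 5.1(a).

- The drift term is at most $C\beta\varepsilon^{-3}\log^2(1/\varepsilon)\,\mathbb EN^\pi(t)$.
- The $\Lambda^3$ term is polylogarithmic in $1/\Delta$. It is negligible because $\alpha>2$.
- The start-up term vanishes as $t\to\infty$, because $\mathbb EJ$ is bounded while the number of arrivals diverges.

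Averaging over time gives
$$\limsup_{\rho\to1}\ \operatorname{ratio}(\mathrm{LEG},\beta\delta^*)\le1+C\varepsilon+C\beta\varepsilon^{-3}\log^2(1/\varepsilon).$$
Choose $\varepsilon$ of order $\beta^{1/4}\log^{1/2}(1/\beta)$. ∎

## 6 Lower bounds

Both lower bounds use one family of environments. During occasional *hot* stretches, a job that survives to age $x$ has an unusually large remaining size. An informed scheduler stores its backlog in these jobs, and so keeps fewer jobs present.

### 6.1 The construction

Fix a large $\kappa\ge\alpha$ and put $m=\lceil e^\kappa\rceil$. Constants $c,C$ do not depend on $\kappa$, and $\Delta$ is small in terms of $\kappa$.

With $p=((1+\kappa)x)^{-\alpha}$, let $x$ be the largest power of two such that $px\ge3m\kappa\Delta$. Then
$$3m\kappa\Delta\le px\le Cm\kappa\Delta,\qquad x^{-\alpha}\le e^{C\kappa}\delta^*.\tag{6.1}$$
For fixed $\kappa$, the scale $x$ has order $\Delta^{-1/(\alpha-1)}$.

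For $\theta\in[0,1-1/\kappa]$, define
$$\bar F_\theta(y)=\begin{cases}\min(1,y^{-\alpha}),&y<x,\\[2pt] p\big[(1-\theta)e^{-(y-x)/x}+\frac\theta\kappa\mathbf 1(y-x<\kappa x)\big],&y\ge x.\end{cases}$$

These laws satisfy $\bar F_\theta(y)\le y^{-\alpha}$ and $\int_x^\infty\bar F_\theta=px$. They therefore share a mean, which lies in $[1,2]$. After division by that mean, they meet the first two conditions of Section 1.1 for every $M\ge2$. We keep the unscaled units, which changes only the constants in Lemma 5.1.

The bracket is at least $e^{-(y-x)/x}/\kappa$, so $|\partial_\theta\log\bar F_\theta(y)|\le e^\kappa$. When $\theta\le1/m$, the bracket is within a factor 2 of $e^{-(y-x)/x}$. Hence
$$\int_a^\infty\bar F_\theta\le4x\,\bar F_\theta(a)\qquad\text{for }\theta\le1/m\text{ and }a\ge x.\tag{6.2}$$

Divide the jobs into *periods* of $L=3m\ell$ jobs, and each period into $m$ equal *slots*. Exactly one slot per period is hot, and $\theta=0$ elsewhere. In a hot slot, $\theta$ rises linearly to $1-1/\kappa$ over $\ell$ jobs. It stays there for $\ell$ *plateau* jobs, then returns linearly to 0. The drift per job is at most $e^\kappa/\ell$.

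**Lemma 6.1.** *If $L\le(\kappa\Delta)^{-2}$, then $\mathrm{OPT}\le C/(\kappa\Delta x)$ for every choice of hot slots.*

*Proof.* Serve the following stages in order of priority, with FCFS within each stage:

1. the age intervals $[0,2),[2,4),\dots,[x/2,x)$, in this order;
2. ages at least $x$ of nonplateau jobs;
3. ages at least $x$ of plateau jobs.

Each stage contains at most one job that is past the stage's starting age.

Consider a job waiting at the start of a stage. Its expected work within that stage is at least $cy$ for the interval ending at $y$. It is at least $x$ for the nonplateau stage, and at least $\kappa x/2$ for the plateau stage.

The remaining work in a stage and all earlier ones is the workload of a truncated queue. By Observation 2.1, dividing its expectation by the per-job bound above bounds the expected number waiting. We apply Lemma 5.1(b) in three cases.

- *Intervals ending at $y\le x/2$.* Truncation removes at least $cy^{1-\alpha}$ per job, so the stage holds at most $Cy^{\alpha-2}$ waiting jobs in expectation.
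- *The interval $[x/2,x)$ and the nonplateau stage.* Truncating the plateau jobs alone gives $d=px/(3m)\ge\kappa\Delta$ and $b=2Ld\le C/(\kappa\Delta)$. Each of these stages holds at most $C/(\kappa\Delta x)$ waiting jobs.
- *The plateau stage.* The whole expected workload is at most $C/\Delta$, which gives the same bound.

The first case, together with the $O(\log x)$ started jobs, totals at most $Cx^{\alpha-2}$. This is at most $C/(\kappa\Delta x)$, because $x^{1-\alpha}\ge px\ge\kappa\Delta$. ∎

In each of the next two proofs, we show that the policies in question cost at least $c/(\Delta x)$. By Lemma 6.1, their ratio is then at least $c\kappa$.

### 6.2 No nonclairvoyant policy tolerates drift above $\delta^*$

*Proof of Theorem 1.1(b).* Choose the hot slots independently and uniformly. Take $\ell=\lfloor c_0x^\alpha/(m^2\kappa)\rfloor$ for a small constant $c_0$. By (6.1), the drift is at most $e^{C\kappa}\delta^*$. Since $x^\alpha=o(\Delta^{-2})$, Lemma 6.1 applies.

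Call a job *crowded* if another job in its period has size at least $x$. Given the environment, this event is independent of the job's own size and has probability at most $Lx^{-\alpha}$. So the contribution of crowded jobs to $\mathbb EY_x$ is at most
$$\Delta^{-2}\cdot px\cdot Lx^{-\alpha}\le Cc_0/\Delta.$$

For an uncrowded job $j$, condition on the arrival times, all other sizes, and the policy's randomness. The laws $F_\theta$ agree below $x$, so the hot slot of this period is still uniform. Because $F_\theta$ is affine in $\theta$, the conditional law of $S_j$ is $F_\theta$ for some $\theta\le1/m$. By Observation 2.1 and (6.2), uncrowded jobs contribute at most $4x\,\mathbb EN(t)$ to $\mathbb EY_x$.

For small $c_0$, Lemma 5.1(c) now gives $\mathbb EN(t)\ge c/(\Delta x)$ for all $t\ge C\Delta^{-2}$, averaged over environments.

In each environment, $\mathbb EN(t)\le\mathbb EJ\le C\Delta^{-2}$. The reverse Fatou lemma therefore yields one environment with cost at least $c/(\Delta x)$. Take $\kappa$ to be a small multiple of $\log\beta$. ∎

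### 6.3 Shared rank functions fail above $(1-\rho)^2$

*Proof of Theorem 1.1(c).* Make the first slot of every period hot, and take $\ell=\lfloor c_0(m\kappa\Delta)^{-2}\rfloor$. The drift is at most $e^{C\kappa}\Delta^2$, and Lemma 6.1 applies.

Condition on the arrival times. Cut the recent jobs into groups $I_1,I_2,\dots$ of $L$ jobs, starting from the newest. The group $I_1$ and a possible incomplete oldest group contribute at most $2Lpx\le Cc_0/\Delta$ to $\mathbb EY_x$.

By periodicity, every complete group has the same expected tail count. It equals $\bar G=L\bar F_\theta$ for some $\theta\le1/m$.

For a complete group $I_i$ with $i\ge2$, let $h$ be the larger of $x$ and the least age of its present jobs. If it has no present jobs, it contributes nothing. Since there is no overtaking, every job of $I_{i-1}$ with size above $h$ is present. By (6.2), the contribution of $I_i$ to $Y_x$ is at most
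$$\int_h^\infty G_{I_i}\le4x\,G_{I_{i-1}}(h)+4x\sup_{y\ge x}\big|G_{I_{i-1}}(y)-\bar G(y)\big|+\int_x^\infty\big|G_{I_i}-\bar G\big|.$$

Summed over $i$, the first terms on the right total at most $4xN(t)$.

The last term has expectation at most $\int_x^\infty\bar G^{1/2}\le Cx\sqrt{Lp}$. The middle term obeys the same bound. Indeed, after symmetrization with random signs, the supremum is the maximum absolute value of a simple random walk with at most $G_{I_{i-1}}(x)$ steps, and Doob's inequality applies.

For fixed $\kappa$ and $c_0$, the expected number of groups is bounded. These errors therefore total $O(x^{1-\alpha/2}/\Delta)=o(1/\Delta)$.

For small $c_0$, Lemma 5.1(c) gives $\mathbb EN(t)\ge c/(\Delta x)$. Again take $\kappa$ to be a small multiple of $\log\beta$. ∎

## 7 Future work

**The rate below the threshold.** We do not claim that the exponent $1/4$ in Theorem 1.1(a) is optimal. Learning from ordinary jobs as well as sample jobs might improve it to $1/3$.

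**Infinite variance.** For $\alpha\le2$, the optimal queue length can be logarithmic in $1/\Delta$. The additive terms of Theorem 4.1 are then too large, and the threshold remains open.

**Unknown drift speed.** LEG is given its block length. It would be useful to choose that length from the data without losing logarithmic factors, and to allow abrupt changes.

## A Deferred probability estimates

### A.1 Proof of Lemma 2.2

Let $m=|I|\ge1$, and let $\Pi$ be a Poisson process of rate $m$. The processes $\exp(\pm\varepsilon(\Pi(z)-mz)-\varepsilon^2mz)$ are supermartingales. By the maximal inequality,
$$\mathbb P\big[\exists z:\ |\Pi(z)-mz|>\varepsilon mz+s/\varepsilon\big]\le2e^{-s}.$$

The counting process of the uniforms is $\Pi$ conditioned on $\Pi(1)=m$. On $[0,1/2]$, its density with respect to the law of $\Pi$ is at most
$$\frac{\max_k\mathbb P[\Pi(1/2)=k]}{\mathbb P[\Pi(1)=m]}\le C.$$
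This handles $z\le1/2$.

For $z\ge1/2$, the deviation would have to exceed $\varepsilon m/2+s/\varepsilon\ge\sqrt{2ms}$. The Dvoretzky–Kiefer–Wolfowitz inequality [8] bounds the probability of a deviation above $d$ by $2e^{-2d^2/m}$, which here is at most $2e^{-4s}$. This proves the tail bound.

For (2.2), note that by (2.1), $G_I(y)$ lies between the numbers of uniforms below $e^{-\varepsilon}\bar F(y)-1/B$ and below $e^{\varepsilon}\bar F(y)+1/B$. Now use $|I|\le B$ and the definition of $\eta(I)$. ∎

### A.2 Proof of Lemma 5.1

Fix $q\in(2,\alpha)$. Let $Z_l$ be the partial sums of independent centered variables with uniformly bounded $q$-th moments. Rosenthal's inequality [11] and Doob's inequality give $\mathbb E\max_{l\le m}|Z_l|^q\le Cm^{q/2}$.

For $0<d\le1$, Markov's inequality then yields
$$\mathbb P\Big[\max_{m\le l\le2m}(Z_l-dl)\ge0\Big]\le C(d^2m)^{-q/2},\qquad \mathbb E\max_{m\le l\le2m}(Z_l-dl)^+\le Cd^{1-q}m^{1-q/2}.$$
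Sum both bounds over dyadic ranges. For the second, start at $m=\lceil d^{-2}\rceil$ and bound the earlier indices by $C\sqrt m$. We obtain
$$\mathbb P[\exists l\ge m:Z_l\ge dl]\le C(d^2m)^{-q/2},\qquad \mathbb E\sup_{l\ge0}(Z_l-dl)\le C/d.\tag{A.1}$$

Number the jobs backward from $t$. Let $S_{(l)}$ be the size of the $l$-th job, and let $\Gamma_l$ be the time since it arrived. Extend the Poisson process to negative times to define $\Gamma_l$ for all $l$. Then (A.1) applies to two walks: the centered sums of sizes, conditionally on the arrivals, and $l/\rho-\Gamma_l$. Note that $1/\rho\ge1+\Delta$.

*Part (a).* If $J=l$, then $\sum_{i\le l}S_{(i)}\ge\Gamma_l$, so one of the two walks is at least $\Delta l/2$. Thus $\mathbb P[J\ge m]\le C(\Delta^2m)^{-q/2}$, which gives $\mathbb EJ\le C\Delta^{-2}$.

Next, $\mathbb P[|\log S_j|>s]\le2Me^{-s/M}$. A union bound gives $|\log S_{(l)}|\le2M\log l+\Xi$ for all $l$, where $\Xi$ has an exponential tail. Only the latest $J+2B$ jobs enter $\Lambda$. Hence $\Lambda\le C\log(J+2B)+2\Xi$, and the bound on $\mathbb E\Lambda^3$ follows.

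*Part (b).* With truncated sizes $S'_{(i)}$, the workload is $\sup_l\big(\sum_{i\le l}S'_{(i)}-\Gamma_l\big)$. This is at most $b$ plus the suprema of two centered walks, each given drift $-(d+\Delta)/2$. Apply (A.1).

*Part (c).* Put $T=\Delta^{-2}$, and let $A$ be the total size of the recent jobs. Their remaining work is at least $(A-T)^+$ and at most $xN(t)+Y_x$.

The number $\nu$ of recent jobs is Poisson with mean $T-\sqrt T$. By Jensen's inequality, conditionally on the arrivals, and then the central limit theorem,
$$\mathbb E(A-T)^+\ge\mathbb E(\nu-T)^+\ge c\sqrt T=c/\Delta.\qquad∎$$
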